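\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\widetilde{W}}
\allowdisplaybreaks

\begin{document}

\title{A Quadratic Outer Bound for Private Retrieval of Two Functions from MDS Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private function retrieval (PFR) with two candidate functions of equal entropy, where $N$ non-colluding databases store independent uniform messages under an $(N,K)$ MDS code of rate $R_c=K/N$, $2\le K<N$. Let $\theta$ be the fraction of the entropy of one function that remains when the other is known. The outer bound $1/R\ge 1+R_c\theta$ of Obead and Kliewer holds for linear combinations and linear codes, and was later stated for polynomials. We show that for polynomials it fails for every such $(N,K)$: for suitable functions, a linear MDS code even attains the capacity of replicated storage. We then determine how far the bound can be exceeded. If the code and the functions are linear over the prime field, every retrieval scheme, linear or not, satisfies $1/R\ge 1+\max\{\theta/N,\;R_c\theta^2/(1+\theta-R_c)\}$. For every rational $\theta$ outside one interval, we construct an MDS array code and two functions that attain this bound. Inside the interval the gap is $O(N^{-3})$. For arbitrary MDS codes and functions, the bound holds with the maximum divided by four.
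\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{CGKS}, a user downloads a message without telling any single database which one it is. Private function retrieval (PFR) \cite{MM,SJpc} asks the same for a function of the messages. On replicated databases, linear combinations can be retrieved at the PIR capacity \cite{SJ,SJpc}, and an outer bound for arbitrarily dependent functions is given in \cite{CWJ}.

For messages stored separately under an $(N,K)$ MDS code of rate $R_c=K/N$, the PIR capacity was found in \cite{BU}. Obead and Kliewer \cite{OK} achieved the same rate for linear combinations, and a matching converse for every set of linear combinations followed in \cite{OLRK1}. The last section of \cite{OK} gives an outer bound for $V=2$ functions in terms of the joint distribution of their values $\omega_1,\omega_2$. It can be written as
\begin{equation}\label{eq:old}
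\frac1R\ge 1+R_c\theta,\qquad \theta=\frac{H(\omega_2|\omega_1)}{H(\omega_1)}.
\end{equation}
This is correct when the code and the functions are linear over the message field, but then $\theta\in\{0,1\}$. For polynomial functions, where other values of $\theta$ occur, \eqref{eq:old} is the two-function case of \cite[Thm.~2]{OLRK2}.

A separate line of work lets the storage code mix independent messages. Sun and Tian \cite{ST} showed that such joint MDS codes can exceed the capacity in \cite{BU}. For two messages they obtain the rate $1-R_c/2$ when $K$ is even and $K/2$ divides $N$. Xu \emph{et al.} \cite{XSLF} proved these schemes optimal among systematic codes with a prescribed storage pattern. Bounds for unrestricted storage appear in \cite{GZT}.

In this paper we show that \eqref{eq:old} is false for polynomials and find the bound that replaces it. Our starting point is that a code over an extension field acts as a joint code on the subfield coordinates of a message, a viewpoint familiar from code repair \cite{GW}. In addition, the common part of two functions can be downloaded openly, and once it is known the code protects the remainder with much more redundancy. As a result the term $R_c\theta$ is replaced by one that is quadratic for small $\theta$, until the replication bound $\theta/N$ takes over. Our sharp converse assumes that the code and the functions are linear over the prime field. It places no linearity assumption on the retrieval scheme, because polarization \cite{Arikan,NT} turns arbitrary answers into subspaces. The results of \cite{OK,OLRK1} for linear combinations and linear codes are unaffected.

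\section{Problem Statement}
We write $[1:N]=\{1,\dots,N\}$ and $Y_{1:N}=(Y_1,\dots,Y_N)$. Throughout, $2\le K<N$, $q$ is a power of a prime $p$, and entropies are to the base $p$.

\subsection{System Model}
Each of $M\ge1$ messages consists of $\tilde L$ segments of $K$ symbols from $\F_q$, and $L=K\tilde L$. All symbols are independent and uniform, and $X$ denotes their collection. An $(N,K)$ MDS code maps a segment to $N$ symbols of $\F_q$, any $K$ of which determine the segment. Database $n$ holds the $n$-th code symbol of every segment, and we call its content $Y_n$. Any $K$ of the $Y_n$ are independent. Averaging over all sets of $K$ databases shows that if each $Z_n$ is a function of $Y_n$, then
\begin{equation}\label{eq:mds}
H(Z_{1:N})\ge R_c\sum_{n}H(Z_n).
\end{equation}

Two polynomials $\phi_1,\phi_2:\F_q^M\to\F_q$ are applied to each of the $L$ symbol positions, which gives $\W_1,\W_2$. We assume equal entropies and write
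\[
h=H(\W_1)=H(\W_2)>0,\qquad u=H(\W_2|\W_1)=\theta h,
\]
with $0<\theta\le1$. A code or a function is \emph{additive} if it is $\F_p$-linear. Additive codes are also known as array codes. A code is \emph{scalar} if it is $\F_q$-linear, as in \cite{OK}.

To obtain $\W_\nu$, the user sends discrete queries $Q^{[\nu]}=Q^{[\nu]}_{1:N}$, independent of $X$, and receives $A^{[\nu]}=A^{[\nu]}_{1:N}$. Here $A_n^{[\nu]}$ is an arbitrary function of $(Q_n^{[\nu]},Y_n)$. Privacy means that the law of $(Q_n^{[\nu]},A_n^{[\nu]},Y_n)$ does not depend on $\nu$. The same then holds with $X$ in place of $Y_n$, so we omit $\nu$ for a single database. Decodability means that
\[
H(\W_\nu|A^{[\nu]},Q^{[\nu]})\le\delta=o(L).
\]
The rate of a scheme is $h/\sum_nH(A_n)$. For a fixed code and fixed functions, $R$ is achievable if it is a limit of such rates as $L\to\infty$. We call $1/R-1$ the \emph{overhead}.

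\section{Outer Bound and Achievable Rates for $V=2$}
The results are expressed through
\begin{equation}\label{eq:s}
s=\frac{1+\theta-R_c}{R_c\theta},\quad\text{that is,}\quad su=\frac{h+u}{R_c}-h.
\end{equation}
The parameter $s$ decreases in $\theta$ and equals $2N/K-1>1$ at $\theta=1$.

\begin{theorem}\label{thm:conv}
For an additive $(N,K)$ MDS code and two additive functions, every achievable rate satisfies
\begin{align}
\frac1R&\ge1+\frac{\theta}{\min\{N,s\}}\label{eq:new}\\
&=1+\max\Big\{\frac\theta N,\ \frac{R_c\theta^2}{1+\theta-R_c}\Big\}.\nonumber
\end{align}
For an arbitrary $(N,K)$ MDS code and arbitrary functions,
\begin{equation}\label{eq:gen}
\frac1R\ge1+\frac{\theta}{\min\{N,2s+2\}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:array}
Let $\theta\in(0,1]$ be rational with $s\notin(N-1,N)$. For some $q$ there are an additive $(N,K)$ MDS code, two additive functions with parameter $\theta$, and a zero-error scheme that attains \eqref{eq:new}. If $N-1<s<N$, the same holds with $1/R$ exceeding the bound by at most $\theta/(4(N-1)^3)$.
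\end{theorem}

\begin{theorem}\label{thm:scalar}
Let $K=\kappa K_0$ with positive integers $\kappa,K_0$, where $K_0$ is even or $K_0=1$, and let
\[
\theta=\frac{1-R_c}{2\kappa-1-R_c},\quad\text{so that}\quad s=\frac{2N}{K_0}-1.
\]
For some $q$ there are a scalar $(N,K)$ MDS code and two additive functions with parameter $\theta$ for which \eqref{eq:new} is attained with vanishing error probability.
\end{theorem}

\begin{remark}
The choice $K_0=1$ is always available and gives the overhead $\theta/N$. This is $K$ times smaller than \eqref{eq:old} allows, in the storage model of \cite{OK}. No larger factor is possible, since $\theta/N$ is needed even with replication \cite{CWJ}.
\end{remark}

\begin{remark}
Since $s>1$, the overheads in \eqref{eq:new} and \eqref{eq:gen} differ by a factor less than four. Thus non-additive codes and functions can change the answer only by a constant factor. We do not know whether they change it at all.
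\end{remark}

\begin{remark}
Theorems~\ref{thm:array} and~\ref{thm:scalar} show that \eqref{eq:new} is best possible as a function of $(N,K,\theta)$ at the stated values. They do not say that every code and pair of functions attains it. We also leave open whether scalar codes suffice for all rational $\theta$.
\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}
For any function $Z$ of $X$ and either $\nu$, decodability gives
\begin{multline}\label{eq:dec}
\sum_nH(A_n|Z,Q_n)\ge H(A^{[\nu]}|Z,Q^{[\nu]})\\
\ge H(\W_\nu|Z)+H(A^{[\nu]}|Z,\W_\nu,Q^{[\nu]})-\delta.
\end{multline}
We also use the following inequality, and the same with the two functions exchanged:
\begin{equation}\label{eq:cross}
H(\W_2|Z)\ge H(\W_2|Z,\W_1)\ge u-H(Z|\W_1).
\end{equation}
Let $e_\nu=H(A^{[\nu]}|\W_\nu,Q^{[\nu]})$. By \eqref{eq:dec} with $Z$ constant,
\begin{equation}\label{eq:De}
\sum_nH(A_n)\ge\sum_nH(A_n|Q_n)\ge h+e_\nu-\delta,
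\end{equation}
so it suffices to bound $e_1$ or $(e_1+e_2)/2$ from below.

\subsection{Arbitrary codes and functions}
As in \cite{SJ,CWJ}, taking $Z=\W_1$ and $\nu=2$ in \eqref{eq:dec} gives
\[
Ne_1\ge\sum_nH(A_n|\W_1,Q_n)\ge u-\delta.
\]
This proves the term $\theta/N$ in both bounds.

Next, run the scheme for $\nu=1$ repeatedly on the same $X$ with independent queries, and condition all entropies on these queries. Let $B_{n,t}$ be the first $t$ answers of database $n$, and let $S(t)=\sum_nH(B_{n,t})$. We have $H(B_{1:N,t}|\W_1)\le te_1$, so \eqref{eq:mds} yields
\[
S(t)\le(h+te_1)/R_c.
\]
On the other hand, $S(1)\ge h-\delta$. By \eqref{eq:dec} with $\nu=2$ and by \eqref{eq:cross},
\begin{align*}
S(t+1)-S(t)&\ge\sum_nH(A_n|B_{1:N,t},Q_n)\\
&\ge u-te_1-\delta.
\end{align*}
Put $J=h/R_c-h+u$. Summing the increments and comparing the two bounds on $S(t)$, we obtain
\[
e_1\Big(\frac1{R_c}+\frac{t-1}2\Big)\ge u-\frac Jt-\delta.
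\]
For $t=\lceil2J/u\rceil$ the bracket is at most $1/R_c+J/u=s+1$. Hence $(s+1)e_1\ge u/2-\delta$, which proves \eqref{eq:gen}.

\subsection{Reduction to subspaces}
From now on the code and the functions are additive. Define invertible linear maps $\Pi_m$ on sequences of length $T=2^m$ as follows. The map $\Pi_0$ is the identity. The map $\Pi_{m+1}$ applies $\Pi_m$ to both halves of its input, obtaining $\hat U$ and $\hat U'$, and outputs $\hat U_1+\hat U_1',\hat U_1',\hat U_2+\hat U_2',\hat U_2',\dots$. The next lemma is a form of polarization to subgroups \cite{Arikan,NT}. We include a proof for completeness.

\begin{lemma}\label{lem:polar}
Let $U$ take values in a finite $\F_p$-space $\mathcal U$, let $O$ be discrete, and let $\varepsilon>0$. Let $(\mathbf U,\mathbf O)$ consist of $T=2^m$ independent copies of $(U,O)$, and let $\hat U=\Pi_m\mathbf U$. For all large $m$ there are spaces $P_1,\dots,P_T$ of linear forms on $\mathcal U$ such that
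\begin{gather*}
\frac1T\sum_iH(P_i(\hat U_i)|\hat U_{1:i-1},\mathbf O)\le\varepsilon,\\
\frac1T\sum_i\dim P_i\ge\dim\mathcal U-H(U|O)-\varepsilon.
\end{gather*}
\end{lemma}
\begin{proof}
For a pair $(U,O)$ with an independent copy $(U',O')$, set
\begin{align*}
\Delta&=H(U+U'|O,O')-H(U|O),\\
\eta&=\min_P\big\{H(P(U)|O)\\
&\qquad\qquad+|\dim P-\dim\mathcal U+H(U|O)|\big\}.
\end{align*}
Both are continuous functions of the law of the posterior of $U$ given $O$. This law lies in the weakly compact set of probability measures on a simplex.

Suppose that $\Delta=0$ for such a measure. Since $H(\mu*\mu')\ge\max\{H(\mu),H(\mu')\}$, we have $H(\mu*\mu')=H(\mu)=H(\mu')$ for all $\mu,\mu'$ in its support. By strict concavity, $\mu$ is invariant under translation by differences of elements of $\operatorname{supp}\mu'$. The case $\mu'=\mu$ shows that $\mu$ is uniform on a coset of a subspace, and the general case shows that this subspace is the same for all $\mu$. Its annihilator $P$ gives $\eta=0$. By compactness, there is a constant $C$ such that $\eta\le\varepsilon/2+C\Delta^2$ for all pairs.

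Let $H_i,\Delta_i,\eta_i$ be the conditional entropy and the two quantities above for $\hat U_i$ given $(\hat U_{1:i-1},\mathbf O)$. Passing from $m$ to $m+1$ replaces $H_i$ by the two values $H_i\pm\Delta_i$. So the mean of $H_i$ remains $H(U|O)$, and the mean of $H_i^2$, which is bounded, grows by the mean of $\Delta_i^2$. The latter therefore tends to zero, and the mean of $\eta_i$ is eventually at most $\varepsilon$.
\end{proof}

A \emph{view} is a tuple $Z=Z_{1:N}$ in which $Z_n$ is a space of $\F_p$-linear forms in $X$ that are computable from $Y_n$. Inside an entropy, $Z$ stands for the values of these forms. Inclusions, sums and intersections of views are taken componentwise. Define
\begin{align*}
y(Z)&=\sum_n\dim Z_n,\qquad \iota(Z)=\frac12\sum_\nu H(Z|\W_\nu),\\
D(Z)&=\sum_nH(A_n|Z_n,Q_n),\\
e(Z)&=\frac12\sum_\nu H(A^{[\nu]}|Z,\W_\nu,Q^{[\nu]}).
\end{align*}
Only $D$ and $e$ depend on the scheme.

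\begin{lemma}\label{lem:layer}
Let $0\le\lambda\le1$, and let $Z$ maximize $\lambda y-\iota$ among all views. For every view $Z'\supseteq Z$,
\[
e(Z)-e(Z')\ge\lambda\big(D(Z)-D(Z')\big).
\]
\end{lemma}
\begin{proof}
For each $n$, apply Lemma~\ref{lem:polar} with $U$ the value of $Z_n'$ and $O=(Z_n,Q_n,A_n)$, using the same $T$ for all $n$. This gives views $P^1,\dots,P^T\subseteq Z'$. By privacy, \emph{they do not depend on $\nu$}. We may enlarge them to contain $Z$, because $\mathbf O$ determines the additional forms. Since $U$ is uniform,
\[
\dim Z_n'-H(U|O)=\dim Z_n+I(Z_n';A_n|Z_n,Q_n).
\]
Summing over $n$ gives
\begin{equation}\label{eq:dim}
\frac1T\sum_i\big(y(P^i)-y(Z)\big)\ge D(Z)-D(Z')-N\varepsilon.
\end{equation}

Fix $\nu$. Take $T$ independent copies of $(X,Q^{[\nu]},A^{[\nu]})$, denoted by bold letters, and put $\hat X=\Pi_m\mathbf X$. The $\hat X_i$ are independent and uniform, and $\Pi_m$ commutes with every additive function of $X$. Let $C_i$ consist of $\mathbf Z$, $\widetilde{\mathbf W}_\nu$, and $Z'(\hat X_j)$ for $j<i$. It follows that
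\begin{align*}
H(P^i(\hat X_i)|C_i)&=H(P^i|Z,\W_\nu)\\
&=H(P^i|\W_\nu)-H(Z|\W_\nu).
\end{align*}
By Lemma~\ref{lem:polar}, applied to each database separately, the mean over $i$ of $H(P^i(\hat X_i)|C_i,\mathbf A,\mathbf Q)$ is at most $N\varepsilon$. The chain rule now gives
\begin{align*}
&I(Z';A^{[\nu]},Q^{[\nu]}|Z,\W_\nu)=\frac1T\sum_iI(Z'(\hat X_i);\mathbf A,\mathbf Q|C_i)\\
&\qquad\ge\frac1T\sum_i\big(H(P^i|\W_\nu)-H(Z|\W_\nu)\big)-N\varepsilon.
\end{align*}
The average of the left side over $\nu$ is $e(Z)-e(Z')$. Since $Z$ is a maximizer, $\iota(P^i)-\iota(Z)\ge\lambda(y(P^i)-y(Z))$. Combine this with \eqref{eq:dim} and let $\varepsilon\to0$.
\end{proof}

\subsection{Additive codes and functions}
We apply Lemma~\ref{lem:layer} along a chain of views, obtained as in the principal partition of a submodular function \cite{Fuji}. The function $f_\lambda=\lambda y-\iota$ is supermodular, since $y$ is modular and $\iota$ is submodular. If $Z$ maximizes $f_\lambda$ and $Z'$ maximizes $f_{\lambda'}$ with $\lambda'\ge\lambda$, then
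\begin{align*}
f_{\lambda'}(Z+Z')-f_{\lambda'}(Z')&\ge f_{\lambda'}(Z)-f_{\lambda'}(Z\cap Z')\\
&\ge f_\lambda(Z)-f_\lambda(Z\cap Z')\ge0.
\end{align*}
Thus $f_\lambda$ has a largest maximizer, and it grows with $\lambda$. Denote it by $Z^t$, where $\lambda=t/(1+t)$ and $0\le t\le t_1=R_c/(1-R_c)$. The map $t\mapsto Z^t$ is a right-continuous step function. Put
\begin{align*}
\rho(t)&=\frac12\sum_\nu H(\W_\nu|Z^t),\\
\Lambda(t)&=(1+t)e(Z^t)-tD(Z^t).
\end{align*}
Between steps, $\Lambda'=e(Z^t)-D(Z^t)\le-\rho(t)+\delta$ by \eqref{eq:dec}. At a step the preceding view is still a maximizer, so by Lemma~\ref{lem:layer} the function $\Lambda$ does not jump upwards. Lemma~\ref{lem:layer} with $Z'$ the entire storage gives $\Lambda(t_1)\ge0$. Also $\Lambda(0)\le(e_1+e_2)/2$. Therefore
\begin{equation}\label{eq:int}
\frac{e_1+e_2}2\ge\int_0^{t_1}\rho(t)\,dt-t_1\delta.
\end{equation}

To bound the integral, consider
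\[
\Phi(t)=\max_Z\big\{ty(Z)-(1+t)\iota(Z)\big\}-(h-u)t.
\]
This function is continuous and piecewise linear, and $\Phi(0)=0$. Between steps we have
\[
\Phi'=y(Z^t)-\iota(Z^t)-h+u,\qquad \iota(Z^t)=t\Phi'-\Phi.
\]
Since $\rho=h+\iota(Z^t)-H(Z^t)$ and $H(Z^t)\le y(Z^t)$, we get the first of the following inequalities. The second is \eqref{eq:cross}:
\begin{equation}\label{eq:two}
\rho\ge u-\Phi',\qquad\rho\ge u-t\Phi'+\Phi.
\end{equation}
By \eqref{eq:mds}, every view satisfies $R_cy(Z)\le H(Z)\le h+\iota(Z)$. As $(1+t_1)/t_1=1/R_c$, this gives
\begin{equation}\label{eq:end}
\frac{u+\Phi(t_1)}{t_1}\le\frac u{t_1}+\frac h{R_c}-h+u=su.
\end{equation}

Let $c=1/s$. Then $c<1$ and $c\le t_1$ by \eqref{eq:s}. On $[0,c]$, combine the inequalities \eqref{eq:two} with weights $1-\alpha$ and $\alpha$, where $\alpha=(1-c)^2/(1-t)^2\le1$. With $\psi=1-(1-c)^2/(1-t)$, the result is $\rho\ge u-(\psi\Phi)'$. Since $\psi(c)=c$,
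\[
\int_0^c\rho\,dt\ge cu-c\Phi(c).
\]
On $[c,t_1]$, use $\rho\ge(c^2/t^2)\rho$ and the second inequality in \eqref{eq:two} to get $\rho\ge-c^2\big((u+\Phi)/t\big)'$. By \eqref{eq:end},
\[
\int_c^{t_1}\rho\,dt\ge cu+c\Phi(c)-c^2su.
\]
The two bounds add up to $u/s$. Together with \eqref{eq:De} and \eqref{eq:int}, this proves \eqref{eq:new}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:array}}
Write $s=\sigma/\tau$ in lowest terms, so that $\sigma>\tau$. We first assume
\begin{equation}\label{eq:range}
\sigma\le\tau(N-1)+1,
\end{equation}
which covers $s\le N-1$ and $s=N$. We take $M=1$ and work over a large field $\F$ of characteristic $p$.

\subsection{Storage code}
The free product of $N$ groups of order two is residually finite. It therefore has a finite quotient in which word length is well defined modulo two and no nonempty reduced word of length at most $\sigma+\tau$ is trivial. The Cayley graph $\mathcal G$ of this quotient is bipartite, with $r$ left (even) and $r$ right (odd) vertices. Color its edges by the $N$ generators. Each color class is a perfect matching. Translations by even elements preserve colors and act simply transitively on each side and on each color class. Translations by odd elements exchange the sides. Set
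\begin{gather*}
\mu=2K(N-K),\quad m=\mu N\tau,\quad w=\mu(\sigma+\tau),\\
g=r(Kw-2m)/(N-K).
\end{gather*}
Here $g\ge0$ because $s\ge2N/K-1$. Moreover, $w$ is even, $K$ divides $m$ and $g$, and $K(rw+g)=2rm+Ng$.

A segment consists of $\mathbf a_i\in\F^m$ for each left vertex $i$, $\mathbf b_j\in\F^m$ for each right vertex $j$, and $\mathbf c=\mathbf c_{1:N}$ with $\mathbf c_n\in\F^g$. Identify $\F_q$ with $\F^{rw+g}$, and give each of the $K$ symbols a $1/K$ share of the coordinates of each of $\mathbf a,\mathbf b,\mathbf c$, in the same positions. Let $\phi_1$ set the $\mathbf b$-coordinates to zero, and let $\phi_2$ do so for $\mathbf a$. Per segment and in $\F$-symbols, $u=rm$ and $h=rm+Ng$. So \eqref{eq:s} gives $Nw/m-1=\sigma/\tau$, as required.

Database $n$ stores $\mathbf c_n$ and, for each edge $ij$ of color $n$,
\[
\mathbf y_{ij}=\mathbf G_{ij}\mathbf a_i+\mathbf G'_{ij}\mathbf b_j+\mathbf G''_{ij}\mathbf c\in\F^w.
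\]
This is one symbol of $\F_q$. Letting each database pair the two parts by a different matching is an idea from \cite{ST}.

\subsection{Query generation}
Group $\sigma$ segments, so that all vectors above become matrices with $\sigma$ columns. Fix public matrices $\mathbf P_1,\dots,\mathbf P_r\in\F^{\sigma\times\tau}$. For $\nu=1$, the user draws a uniform bijection $\pi$ from the right vertices to $[1:r]$. Database $n$ is asked for $\mathbf c_n$ and for $\mathbf y_{ij}\mathbf P_{\pi(j)}$ on each of its edges. For $\nu=2$, the left vertices are used instead. The download per segment is
\[
Ng+Nrw\tau/\sigma=h+u/s.
\]

\subsection{Correctness (decodability)}
We express each requirement as the nonvanishing of a determinant, and show that this determinant is a nonzero polynomial over $\F_p$ in the entries of the $\mathbf G$'s and $\mathbf P$'s. There are finitely many requirements, so for large $\F$ a single choice meets all of them.

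\textit{1) MDS property:} Fix $K$ databases. On each of their edges, assign $w/2$ rows to each endpoint. Every vertex receives $Kw/2\ge m$ rows, and we let $m$ of them read its coordinates. Let the remaining $r(Kw-2m)=(N-K)g$ rows read the $\mathbf c_n$ of the other databases. The encoding map to the $K$ databases is then a permutation matrix.

\textit{2) The decoding system:} By symmetry, let $\nu=1$, and fix $\pi$. After $\mathbf c$ is subtracted, the answers are $Nrw\tau=rm(\sigma+\tau)$ linear equations in the entries of the $\mathbf a_i$ and of the products $\mathbf b_j\mathbf P_{\pi(j)}$. Regarding these entries as the unknowns, we have a square system. We shall specialize it to a direct sum of systems on trees.

\textit{3) A tree:} Partition $\{0,\dots,\sigma\tau-1\}$ once into $\tau$ intervals of length $\sigma$ (left vertices) and once into $\sigma$ intervals of length $\tau$ (right vertices). Join two intervals when they meet. Since $\gcd(\sigma,\tau)=1$, this is a tree. It has $\tau-1$ right vertices of degree two, and its other right vertices are leaves. Left degrees are at most $\lceil(\sigma-1)/\tau\rceil+1\le N$ by \eqref{eq:range}.

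Place a variable $x_i$ on each left vertex, and a variable $x_j'$ on each right vertex of degree two. Give the edge $ij$ the form $x_i+x_j'$ if $j$ has degree two, and the form $x_i$ otherwise. At one right leaf place one more variable, and add that variable as a second form on the edge of the leaf. There are now $\tau$ variables on each side and $\sigma+\tau$ forms.

For $t\in[1:\sigma]$, let $\mathcal J_t$ be the set of the $\tau$ right intervals that contain an integer congruent to $t$ modulo $\sigma$. Every right vertex lies in exactly $\tau$ of these sets. The forms at $j\in\mathcal J_t$ yield $x_i$ or $x_i-x_{i+1}$, according to the neighbors of $j$. The integers congruent to $t$ match $\mathcal J_t$ perfectly to the left vertices. A perfect matching in a forest is unique, so these $\tau$ combinations have determinant $\pm1$. Hence the forms at $\mathcal J_t$ determine all left variables, and then the right variables at $\mathcal J_t$.

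\textit{4) Tiling:} Color the edges of the tree properly with $N$ colors. For each of the $N$ cyclic shifts of this coloring, the tree maps into $\mathcal G$ with sides and colors preserved. The map is injective by the choice of the group. Take all $r$ even translates of these $N$ trees, each $\mu$ times, with fresh variables in every copy. Each vertex of $\mathcal G$ receives exactly $m$ variables and each edge exactly $w$ forms. This specifies $\mathbf G_{ij}$ and $\mathbf G'_{ij}$.

The decoding determinant now factors over the copies. Fix one copy. Its right vertices are distinct in $\mathcal G$, so we may let each $\mathbf P_{\pi(j)}$ select the $\tau$ columns $t$ with $j\in\mathcal J_t$. By step 3, the factor of this copy is then nonzero. Thus every factor is a nonzero polynomial in the $\mathbf P$'s, and so is their product.

\subsection{Privacy}
The edges of database $n$ form a perfect matching. For either $\nu$, its query is therefore a uniform bijection from these edges to $[1:r]$, and its answer is the same function of the query and the storage.

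\subsection{Remaining values of $\theta$}
Two additive systems can be combined by taking the direct sum of their alphabets, codes and functions, and running the schemes independently. Then $h$, $u$, $su$ and the download all add.

For $s>N$, combine copies of the system for $s=N$ with copies of one in which $\phi_1=\phi_2$ is the identity and $K$ fixed databases are read. This reaches every smaller rational $\theta$ with download $h+u/N$. For $N-1<s<N$, combine copies of the systems for $N-1$ and $N$. The overhead is $\theta$ times the chord of $1/s$ between these points. The chord exceeds $1/s$ by at most $\frac18\cdot\frac2{(N-1)^3}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:scalar}}
Again $M=1$. Let $\F_q=\E$ be an extension of degree $\ell$ of a large finite field $\F$. Each requirement below says that some $\F$-linear map has full rank. Its entries are rational functions of the $\F$-coordinates of certain parameters. Allowing these coordinates to lie in the algebraic closure $\bar\F$ replaces $\E$ by the algebra $\E\otimes_\F\bar\F\cong\bar\F^\ell$ with coordinatewise multiplication. If a requirement can be met in $\bar\F^\ell$, it thus holds off the zero set of a nonzero polynomial over $\F$. The number and degrees of these polynomials are bounded in terms of $N$. For large $\F$ it is therefore enough to meet \emph{each requirement separately in $\bar\F^\ell$}.

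Both constructions arrange a segment as a $k\times(K/k)$ matrix $\mathbf w$ over $\E$. Database $n$ stores
\begin{equation}\label{eq:code}
\mathbf f_n^T\mathbf w\boldsymbol\gamma_n,
\end{equation}
where $\mathbf f_1,\dots,\mathbf f_N\in\F^k$ are the columns of an MDS generator matrix and the $\boldsymbol\gamma_n\in\E^{K/k}$ are parameters. This is a scalar code. For any $K$ databases, the MDS requirement is met by assigning each unit vector as $\boldsymbol\gamma_n$ to $k$ of them.

\subsection{Independent functions}\label{sec:indep}
Let $\kappa=1$, $K=2k$, $r=N-k$ and $\ell=2r$. Take $\F$-linear maps $\epsilon_1,\epsilon_2:\F^r\to\E$ as further parameters. We require that $\E$ be the direct sum of their images, and let $\phi_1,\phi_2$ be the two projections. Then $\theta=1$. We also require the maps
\[
\Gamma_{n,\nu}(x,x')=\gamma_{n,1}\epsilon_\nu(x)+\gamma_{n,2}\epsilon_\nu(x')
\]
from $\F^r\times\F^r$ to $\E$ to be bijective.

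Write row $i$ of $\mathbf w$ as $\epsilon_1(a_i)+\epsilon_2(b_i)$ with $a_i,b_i\in\F^r\times\F^r$. Put $a(n)=\sum_if_{n,i}a_i$ and $b(n)=\sum_if_{n,i}b_i$. Database $n$ stores $\Gamma_{n,1}a(n)+\Gamma_{n,2}b(n)$. For $\nu=1$, the user picks a $2k\times2r$ matrix $\mathbf P$ and sends $\mathbf P\Gamma_{n,2}^{-1}$. The database applies this map to its symbol and returns
\begin{equation}\label{eq:ans}
\mathbf P\Theta_na(n)+\mathbf Pb(n),\qquad\Theta_n=\Gamma_{n,2}^{-1}\Gamma_{n,1}.
\end{equation}
These are $2kN$ equations in the $2kr+2k^2=2kN$ entries of the $a_i$ and the $\mathbf Pb_i$. We require this system to be nonsingular for some $\mathbf P$. The scheme and the requirements for $\nu=2$ are symmetric.

To meet the requirements for $\nu=1$ in $\bar\F^r\times\bar\F^r$, let $\epsilon_1(x)=(x,0)$ and $\epsilon_2(x)=(x,x)$. Let $\mathcal S_1,\dots,\mathcal S_r$ be the cyclic intervals of length $k$ in $[1:r]$, and let $\mathcal S_n=\emptyset$ for $n>r$. With $\chi_n$ the indicator vector of $\mathcal S_n$, take
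\[
\gamma_{n,1}=(1-\chi_n,\chi_n),\qquad\gamma_{n,2}=(\chi_n,1-\chi_n).
\]
Then $\Gamma_{n,2}$ permutes coordinates. The map $\Theta_n$ sends $(x_j,x_j')$ to $(0,x_j')$ if $j\in\mathcal S_n$, and to $(x_j,0)$ otherwise. Let $\mathbf P$ apply a $k\times r$ MDS generator matrix to each of $x$ and $x'$.

The last $k$ answers determine $\mathbf P(\Theta_Na_i+b_i)$ for all $i$. By subtraction, answer $n\le r$ gives $\mathbf P(\Theta_n-\Theta_N)a(n)$, and hence the coordinates of $a(n)$ indexed by $\mathcal S_n$. Each $j$ lies in $k$ of the sets $\mathcal S_n$, so all $a_i$ are determined, and then all $\mathbf Pb_i$.

Now fix parameters over $\F$ that meet all requirements. Bundle each $\F$-coordinate of the $\tilde L$ segments into one element of the extension $\F'$ of $\F$ of degree $\tilde L$, and draw $\mathbf P$ uniformly over $\F'$. Each query is a uniform matrix for either $\nu$, so the scheme is private. The determinant of \eqref{eq:ans} is a nonzero polynomial in $\mathbf P$ of degree at most $2kN$. By the Schwartz--Zippel lemma, the error probability is at most $2kN/|\F|^{\tilde L}$. The ratio of download to $h$ is $N/r=1+1/s$.

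\subsection{Adding a common part}
Let $\kappa\ge2$. We start from a base system with a scalar $(N,K_0)$ code over an arbitrarily large field $\F$ and two complementary projections $\phi_1^0,\phi_2^0$ of equal rank. Its answers are additive in the storage, and its overhead is $1/\min\{N,2N/K_0-1\}$. For even $K_0$, this is the system of Section~\ref{sec:indep}. For $K_0=1$, it is the repetition code with the two-message scheme of \cite{SJ}, applied to the two halves of each symbol of a field of even degree over $\F_p$.

In \eqref{eq:code}, let $k=K_0$ and let the $\mathbf f_n$ be the columns of the base code. Put $r=N-K_0$, $m=N-K$ and $\ell=\kappa r$. Take an injective $\F$-linear map $\epsilon:\F^m\to\E$ as a parameter, and define $\Gamma_n:(\F^m)^\kappa\to\E$ by $\Gamma_nx=\sum_i\gamma_{n,i}\epsilon(x_i)$. We require that
\[
\Psi(\mathbf w,x^1,\dots,x^N)=\big(\mathbf f_n^T\mathbf w\boldsymbol\gamma_n-\Gamma_nx^n\big)_{n\in[1:N]}
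\]
map onto $\E^N$.

To meet this in $\bar\F^\ell$, index the coordinates by $(i,j)\in[1:\kappa]\times[1:r]$. Let $\epsilon(x)_{i,j}=\mathbf v_j^Tx$, where any $m$ of $\mathbf v_1,\dots,\mathbf v_r$ are independent. Let $\mathcal S_1,\dots,\mathcal S_r$ be the cyclic intervals of length $m$ in $[1:r]$. In coordinate $(i,j)$, let $\boldsymbol\gamma_n$ be the $i$-th unit vector for $n\in\mathcal S_j\cup[r+1:N]$. Assign each other unit vector to $K_0$ of the remaining $(\kappa-1)K_0$ databases.

Suppose that a functional $(\beta_{n,i,j})$ annihilates the image of $\Psi$. Varying $\mathbf w$ gives
\begin{equation}\label{eq:dual}
\sum_n\beta_{n,i,j}\,\mathbf f_n\otimes\boldsymbol\gamma_n(i,j)=0\quad\text{for all }i,j.
\end{equation}
Any $K_0$ of the $\mathbf f_n$ are independent, so $\beta_{n,i,j}=0$ for $n\notin\mathcal S_j\cup[r+1:N]$. For $n\le r$, varying $x^n$ now gives $\sum_{j:\,n\in\mathcal S_j}\beta_{n,i,j}\mathbf v_j=0$. This sum has $m$ terms, so its coefficients vanish. Then \eqref{eq:dual} forces those with $n>r$ to vanish as well. Hence $\Psi$ is onto.

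Fix parameters over $\F$ that meet all requirements. The kernel of $\Psi$ has dimension $K\ell+N\kappa m-N\ell=Km$. It therefore consists exactly of the tuples
\[
\mathbf w=\epsilon(\mathbf x),\quad x^n=\mathbf f_n^T\mathbf x,\qquad\mathbf x\in(\F^m)^{K_0\times\kappa}.
\]
Consequently every $\Gamma_n$ is injective. Moreover, the stored symbols modulo the images of the $\Gamma_n$ determine every entry of $\mathbf w$ modulo $\epsilon(\F^m)$.

Write a symbol of $\E$ as $\epsilon(x)+c$, with $c$ in a fixed complement of $\epsilon(\F^m)$. Let $\phi_\nu$ map it to $\epsilon(\phi^0_\nu(x))+c$, where $\phi_\nu^0$ acts coordinatewise. Per segment and in $\F$-symbols, $u=Km/2$ and $h=K\ell-u$, which gives $s=2N/K_0-1$.

Each database sends its symbols modulo the image of $\Gamma_n$. This does not depend on $\nu$, reveals all parts $c$, and costs
\[
N(\ell-\kappa m)=K(\ell-m)=h-u.
\]
Each database also applies a fixed linear left inverse of $\Gamma_n$ to its symbols. The result is $\mathbf f_n^T\mathbf x$, the base encoding of $\kappa m$ segments, plus a linear function of the parts $c$. The database answers the base query on this data, and the user subtracts the known offset. Privacy and correctness follow from those of the base scheme. The total download is $h+u/\min\{N,s\}$.\hfill$\square$

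\section{Example}
Let $M=1$ and $\F_9=\F_3(i)$ with $i^2=-1$. Store the segment $(x,y)$ with the scalar $(3,2)$ MDS code $(x,\,y,\,x+iy)$, and let
\[
\phi_1(w)=w+w^3,\qquad\phi_2(w)=w-w^3.
\]
Write $x=a_1+ib_1$ and $y=a_2+ib_2$ over $\F_3$. Up to nonzero constants, the two functions are $(a_1,a_2)$ and $(b_1,b_2)$, so $\theta=1$. Database~3 holds $a_1-b_2$ and $a_2+b_1$, which is a joint code in the sense of \cite{ST}. The user tosses one fair coin and requests the answers in Table~\ref{tab} for every segment.

\begin{table}[ht]
\centering
\caption{Answers for the $(3,2)$ code over $\F_9$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\nu$&coin&DB1&DB2&DB3\\\hline
1&0&--&$a_2,b_2$&$a_1-b_2$\\
1&1&$a_1,b_1$&--&$a_2+b_1$\\\hline
2&0&--&$a_2,b_2$&$a_2+b_1$\\
2&1&$a_1,b_1$&--&$a_1-b_2$\\\hline
\end{tabular}
\end{table}

Each database sees the same two equally likely requests for either $\nu$, and every row determines the desired pair. The rate is $2/3$, whereas \eqref{eq:old} gives $3/5$. Here $s=2$, so by Theorem~\ref{thm:conv} the capacity of this instance is exactly $2/3$. The step that fails in the derivation of \eqref{eq:old} is \cite[Eq.~(6)]{OLRK2}. The answers of $K$ databases are independent, but they need not remain so given $\W_1$. In the first row, given $\W_1$, databases 2 and 3 both reveal $b_2$.

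The same effect occurs for linear combinations if the code is only additive. Store each of two messages over $\F_9$ as $(x,y,x+y^3)$. Let $(a_1,a_2)$ and $(b_1,b_2)$ now be segments of $W_1+iW_2$ and $W_1-iW_2$. Database~3 can form $a_1+b_2^3$ and $b_1+a_2^3$, so the same table achieves $2/3$. For retrieving $W_1$ or $W_2$ from this storage, the argument of \cite{BU} applies and limits the rate to $3/5$.

\section{Outer Bound for $V$ Independent Functions}
Consider an additive MDS code and $V$ independent additive functions, each of entropy $h$. Lemma~\ref{lem:layer} holds unchanged with averages over $\nu\in[1:V]$. Independence gives $\sum_\nu I(Z;\W_\nu)\le H(Z)$. By \eqref{eq:mds}, every view therefore satisfies $\iota(Z)\ge\lambda y(Z)$ with $\lambda=R_c(1-1/V)$, and the zero view is a maximizer. Lemma~\ref{lem:layer} with $Z'$ the entire storage gives $e(0)\ge\lambda D(0)$, and \eqref{eq:De} yields
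\[
R\le1-R_c\Big(1-\frac1V\Big).
\]
The proof uses only additivity and \eqref{eq:mds}. It thus also covers PIR of $V$ messages from any linear joint MDS code, with arbitrary retrieval schemes and without the systematic storage pattern assumed in \cite{XSLF}. For $V=2$, Theorem~\ref{thm:array} with $\theta=1$ shows that the best rate over such codes is exactly $1-K/(2N)$ for all $2\le K<N$.

\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in \emph{Proc. Iran Workshop Commun. Inf. Theory}, 2018.
\bibitem{SJpc} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' arXiv:1710.11098.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
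\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{OK} S.~A. Obead and J.~Kliewer, ``Achievable rate of private function retrieval from MDS coded databases,'' arXiv:1802.08223.
\bibitem{OLRK1} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' arXiv:1810.04230.
\bibitem{OLRK2} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007. Numbering refers to the version with this title.
\bibitem{ST} H.~Sun and C.~Tian, ``Breaking the MDS-PIR capacity barrier via joint storage coding,'' arXiv:1908.07091.
\bibitem{XSLF} J.~Xu, L.~Shi, P.~Lan, and W.~Fang, ``Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions,'' arXiv:2606.22802.
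\bibitem{GZT} T.~Guo, R.~Zhou, and C.~Tian, ``New results on the storage-retrieval tradeoff in private information retrieval systems,'' arXiv:2008.00960.
\bibitem{GW} V.~Guruswami and M.~Wootters, ``Repairing Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.
\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
\bibitem{NT} R.~Nasser and E.~Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{Fuji} S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd~ed. Elsevier, 2005.
\end{thebibliography}
\end{document}
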